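# A Short Proof of the General Lower Bound for Regret in Logistic Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shamir and Szpankowski bounded the regret of logistic regression from below by evaluating the minimax regret of a model in which a label depends only on the number of active features. For $T$ rounds and $d$ binary features, the main term is $(d/2)\log(T/d)+(d/2)\log(\pi/2)$. We give a short, self-contained proof of this result, its average-case version, and its extension to $m$ labels. A double count expresses the relevant Shtarkov sum as a moment of one random variable, and the triangle inequality estimates that moment. The proof needs no generating functions, Stirling's formula, or approximation of sums by integrals, and its error bounds are explicit. They give the original remainder $O(d/\sqrt T)$ for fixed $d$, and the original binary lower bound for all $d=o(\sqrt T)$. For growing $d$, we show that the original two-sided remainder is incorrect and that its exact order is $d^{3/2}/\sqrt T$.**

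## I. Introduction

In online logistic regression, a learner predicts labels from feature vectors. Its *regret* is its logarithmic loss minus that of the best weight vector in hindsight. Shamir and Szpankowski [15] obtained a lower bound on the regret of every learner from the *degree model*, in which the label distribution is determined by the number of nonzero features. Their main theorem [15, Theorem 2] evaluates the average and worst case minimax regrets of this model, including the constant terms.

The difficulty lies in the sum

$$D_n=\sum_{k_1+\cdots+k_m=n}\binom{n}{k_1,\ldots,k_m}\prod_{i=1}^m\left(\frac{k_i}{n}\right)^{k_i},\qquad D_0=1, \tag{1}$$

where $m\ge2$ is the number of labels and $0^0=1$. We replace its asymptotic analysis by the inequality

$$c\sqrt n\;\le\;D_n^{1/(m-1)}\;\le\;c\sqrt n+1,\qquad c^{m-1}=\frac{\sqrt\pi}{2^{(m-1)/2}\,\Gamma(m/2)}, \tag{2}$$

which holds for all $n$ and $m$ (Lemma 1). Together with Jensen's inequality, it yields the main theorem (Theorem 2 below) and the non-binary extension (Theorem 3). Theorem 1 transfers both to logistic regression. Some statements of [15] need correction, as explained in Remarks 1–3.

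We now review the three established approaches to (1).

The first, followed in [15], uses the tree function and singularity analysis [17], with a saddle point argument for growing $m$ [18]. The average regret is then obtained from asymptotics of multinomial sums.

The second applies Stirling's formula term by term [11], [16], [19]. The shortest version we know is Maurer's for $m=2$ [9], which compares the resulting sum with a singular beta integral. Its lower bound loses a factor $e^{-1/6}$. To recover the constant with a rate, one must also sum the Stirling errors and control the Riemann sum near its endpoints. For larger $m$, the faces of the simplex require attention as well. A recent explicit upper bound obtained this way [2, Corollary 1] has a leading term $m$ times the true one.

The third collapses (1) to a single sum through identities of Cauchy and Hurwitz [13]; see [6], [10], [12]. One then invokes asymptotics of special functions, such as Ramanujan's $Q$-function [5] or the incomplete gamma function [6].

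Our proof is closest to the third approach, and its two ingredients are known. The identity (13) below is a case of Hurwitz's, and our double count is the $m$-label form of the one given for $m=2$ by Kalai and Zeilberger [8]. The elementary bounds (15) and (16) are Chatzigeorgiou's bounds on the Lambert function [4]. We reprove all of these in a few lines. The step that we believe to be new is to read $D_n^{1/(m-1)}$ as a *ratio of two norms*. This gives both sides of (2) at once, with no boundary terms and no distinction between small and large alphabets. The only real analysis left is a change of variables familiar from short proofs of Stirling's formula [1], a formula that the first two approaches take as an input.

In the learning literature, lower bounds under norm constraints appear in [14], and precise regret for categorical features in [7]. Chardon, Pathak and Zhivotovskiy [3] use block designs, as in Theorem 1, to factor the logistic Shtarkov sum. They also show that real-valued features can force larger regret.

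Section II defines the regrets, Section III states the results, and Section IV contains the analysis.

## II. Problem Formulation and Notation

Logarithms are natural, and $[n]=\{1,\ldots,n\}$. The features $\mathbf x^T=(\mathbf x_1,\ldots,\mathbf x_T)$ are nonzero vectors in $\{0,1\}^d$, where $T\ge d$. The labels form a sequence $y^T\in[m]^T$. The *degree* of a feature vector is its number of ones. We write $T_j$ for the number of rounds of degree $j$, so that $T_1+\cdots+T_d=T$.

We consider two classes of distributions. In both, the labels are independent given the features.

- In the *degree model*, a round of degree $j$ has label distribution $\theta_j$, where $\theta_1,\ldots,\theta_d$ are arbitrary distributions on $[m]$. This is the class obtained from assumption (D) in [15, Eqs. (17), (32)].
- In the *linear model*, label $i$ has probability proportional to $\exp\langle\mathbf x_t,\mathbf w_i\rangle$, with unrestricted $\mathbf w_i\in\mathbb R^d$. For two labels $y=\pm1$, we also allow the probability $F(y\langle\mathbf x_t,\mathbf w\rangle)$, where $F:\mathbb R\to[0,1]$ is any fixed continuous function with $F(-w)=1-F(w)$ and $F(\infty)=1$.

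A learner is a distribution $Q(\cdot|\mathbf x^T)$ on label sequences. Its *pointwise regret* against a class is $\log[\sup_P P(y^T|\mathbf x^T)/Q(y^T|\mathbf x^T)]$, with $P$ ranging over the class. As Shtarkov observed [16],

$$\min_Q\max_{y^T}\log\frac{\sup_P P(y^T|\mathbf x^T)}{Q(y^T|\mathbf x^T)}=\log\sum_{y^T}\sup_P P(y^T|\mathbf x^T). \tag{3}$$

Indeed, the distribution proportional to $\sup_PP$ has this regret on every sequence, and no distribution exceeds it on every sequence.

We denote the *maximal minimax regret* (3) by $r_T^*(\mathbf x^T)$ for the degree model and by $R_T^*(\mathbf x^T)$ for the linear model. In the degree model, the likelihood is maximized by taking $\theta_j$ to be the empirical distribution of the labels in the rounds of degree $j$. The sum in (3) therefore factors, and

$$r_T^*(\mathbf x^T)=\sum_{j=1}^d\log D_{T_j}. \tag{4}$$

The *worst case* and *average* regrets are

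$$r_T^*=\max_{\mathbf x^T}r_T^*(\mathbf x^T),\qquad \bar r_T^*=\mathbf E[r_T^*(\mathbf X^T)].$$

In the average, the feature vectors are independent and have degree $j$ with probability $\alpha_j>0$, where $\alpha_1+\cdots+\alpha_d=1$.

## III. Main Results

### A. Lower Bound

**Theorem 1.** *Let $\tilde{\mathbf x}^T$ be obtained from $\mathbf x^T$ by moving the ones of each vector to its first coordinates. Then $R_T^*(\tilde{\mathbf x}^T)=r_T^*(\mathbf x^T)$. Consequently, every learner has pointwise regret at least $r_T^*$ against the linear model on some binary features and some labels.*

*Proof:* Let $\mathbf u_j$ consist of $j$ ones followed by $d-j$ zeros. The vectors $\mathbf u_1,\ldots,\mathbf u_d$ form a basis, so their inner products with a weight vector can be prescribed freely. On $\tilde{\mathbf x}^T$, the linear model is thus a subclass of the degree model that contains every strictly positive $(\theta_1,\ldots,\theta_d)$. By continuity, the suprema in (3) agree. Finally, moving the ones does not change (4). ■

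**Remark 1.** Theorem 1 of [15] asserts $R_T^*(\mathbf x^T)\ge r_T^*(\mathbf x^T)$ without rearranging the features. By (3), this holds for any class containing the degree model, but it can fail for logistic regression. Take the three feature vectors $(1,0,0)$, $(0,1,1)$, $(1,1,1)$, for which $r_3^*(\mathbf x^3)=\log8$. The labels $(+1,+1,-1)$ have logistic likelihood $F(a)F(b)F(-a-b)\le1/2$, since one of the arguments is nonpositive. Hence $R_3^*(\mathbf x^3)\le\log7.5$. The worst case lower bound is unaffected.

### B. Precise Regret for Binary Labels

The following is the main theorem of [15], with explicit remainders.

**Theorem 2.** *Let $m=2$. For all $T\ge d\ge1$,*

$$\bar r_T^*=\frac d2\log T+\frac12\log(\alpha_1\cdots\alpha_d)+\frac d2\log\frac\pi2+\bar\varepsilon, \tag{5}$$

$$r_T^*=\frac d2\log\frac Td+\frac d2\log\frac\pi2+\varepsilon, \tag{6}$$

*where*

$$-\sum_{j=1}^d\frac1{\alpha_jT}\le\bar\varepsilon\le\sum_{j=1}^d\frac1{\sqrt{\alpha_jT}},\qquad -\frac{d^2}T\le\varepsilon\le\frac{d^{3/2}}{\sqrt T}.$$

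Both upper bounds have the right order.

**Proposition 1.** *Let $m=2$. If $\alpha_jT\ge25$ for all $j$, then $\bar\varepsilon\ge\frac14\sum_j(\alpha_jT)^{-1/2}$. If $T\ge25d$, then $\varepsilon\ge\frac14d^{3/2}/\sqrt T$.*

**Remark 2.** In [15], both remainders are stated as $O(d/\sqrt T)$ for $d=o(\sqrt T)$. Theorem 2 gives this for fixed $d$ and $\alpha_j$. It also gives $\varepsilon\ge-d/\sqrt T$ for all $d\le\sqrt T$, which is the direction needed for logistic regression. When $d\to\infty$, Proposition 1 shows that the two-sided claim is false, both for (6) and, with $\alpha_j=1/d$, for (5). The reason is that each of the $d$ blocks contributes an error of order $\sqrt{d/T}$. Still, $\varepsilon=o(d)$ whenever $d=o(T)$, so both main terms of (6) are correct in this larger range.

### C. Regret for Non-binary Labels

**Theorem 3.** *For all $m\ge2$ and $T\ge d\ge1$,*

$$\bar r_T^*=\frac{d(m-1)}2\log\frac T2+\frac{m-1}2\log(\alpha_1\cdots\alpha_d)+d\log\frac{\sqrt\pi}{\Gamma(m/2)}+\bar\varepsilon, \tag{7}$$

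$$r_T^*=\frac{d(m-1)}2\log\frac T{2d}+d\log\frac{\sqrt\pi}{\Gamma(m/2)}+\varepsilon, \tag{8}$$

*where*

$$-\sum_{j=1}^d\frac{m-1}{\alpha_jT}\le\bar\varepsilon\le\sum_{j=1}^d\frac{m^{3/2}}{\sqrt{\alpha_jT}},\qquad-\frac{(m-1)d^2}T\le\varepsilon\le\frac{(dm)^{3/2}}{\sqrt T}.$$

Theorems 1 and 3 give the general lower bound, and Proposition 1 sharpens it for binary labels.

**Corollary 1.** *For every learner, there are binary features and labels on which its pointwise regret against the linear model is at least*

$$\frac{d(m-1)}2\log\frac T{2d}+d\log\frac{\sqrt\pi}{\Gamma(m/2)}-\frac{(m-1)d^2}T.$$

*For $m=2$ and $T\ge25d$, the last term can be dropped, leaving $\frac d2\log\frac{\pi T}{2d}$.*

**Remark 3.** For comparison with [15, Theorem 5 and Corollary 1], expanding $\Gamma(m/2)$ turns (8) into

$$r_T^*=\frac{d(m-1)}2\log\frac T{dm}+\frac{dm}2-\frac d2\log2+O\!\left(\frac dm+\frac{(dm)^{3/2}}{\sqrt T}\right).$$

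The terms $-\frac d2\log2+O(d/m)$ are missing from [15, Eqs. (34)–(36)]. Without them, the case $m=2$ has $e^2$ in place of the $\pi$ in (6). Also, the coefficient of $\log(\alpha_1\cdots\alpha_d)$ in [15, Eqs. (33), (34)] has an extra factor $d$.

## IV. Analysis

Put $q=m-1$, and let $c>0$ be the constant in (2). The number $c^q$ equals $\sqrt{\pi/2}$ for $m=2$ and $1$ for $m=3$, and it is divided by $m$ on passing from $m$ to $m+2$. Hence

$$m^{-1/2}\le c\le\sqrt{\pi/2}. \tag{9}$$

### A. Proof of Theorems 2 and 3

We first deduce the theorems from (2), and then prove (2). For a nonnegative integer random variable $N$ with mean $\mu>0$, define

$$\Delta(N)=\mathbf E[\log D_N]-q\log(c\sqrt\mu).$$

The upper bound in (2) and the concavity of $x\mapsto\log(c\sqrt x+1)$ give

$$\Delta(N)\le q\log\left(1+\frac1{c\sqrt\mu}\right)\le\frac q{c\sqrt\mu}. \tag{10}$$

In the other direction,

$$\frac1q\log D_n\ge\log(c\sqrt{n+1})-\frac1{n+1}\qquad(n\ge0). \tag{11}$$

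For $n\ge1$, this follows from (2) and $\frac12\log(1+\frac1n)\le\frac1{2n}\le\frac1{n+1}$. For $n=0$, it says that $c\le e$. Jensen's inequality gives $\mathbf E\log(N+1)\ge-\log\mathbf E[1/(N+1)]$, so

$$\Delta(N)\ge-\frac q\mu\qquad\text{whenever}\qquad\mathbf E\frac1{N+1}\le\frac1\mu. \tag{12}$$

*Average regret.* By (4), $\bar\varepsilon=\sum_j\Delta(T_j)$, where $T_j$ is binomial with mean $\alpha_jT$. The condition in (12) holds, because $\frac1{k+1}\binom Tk=\frac1{T+1}\binom{T+1}{k+1}$ gives

$$\mathbf E\frac1{T_j+1}=\frac{1-(1-\alpha_j)^{T+1}}{\alpha_j(T+1)}\le\frac1{\alpha_jT}.$$

*Worst case regret.* Let $J$ be uniform on $[d]$. For any fixed features, $T_J$ has mean $T/d$, so (4) gives $\varepsilon=\max_{\mathbf x^T}d\,\Delta(T_J)$. The bound (10) applies to all features. The bound (12) applies when every $T_j$ is $\lfloor T/d\rfloor$ or $\lceil T/d\rceil$, since then $T_J+1\ge T/d$.

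Since $q/c\le m^{3/2}$ by (9), and $q/c<1$ for $m=2$, these are the claimed bounds. It remains to prove (2).

**Lemma 1.** *For all $n\ge0$ and $m\ge2$, we have $c\sqrt n\le D_n^{1/q}\le c\sqrt n+1$.*

*Proof:* The case $n=0$ is trivial, so let $n\ge1$. For a labeling $y:[n]\to[m]$ and a map $f:[n]\to[n]$, consider two conditions:

(a) $f$ maps each of the $m$ label classes into itself;

(b) $f$ permutes each of the first $m-1$ label classes.

Fix $f$. Condition (a) says that $y$ is constant on each cycle of $f$, and that every other point has the label of the cycle it eventually enters. Condition (b) says that $y$ is constant on each cycle, and that every other point has label $m$. Either way, $y$ amounts to a free choice of one label per cycle. So equally many pairs $(y,f)$ satisfy (a) and (b).

Now fix $y$, with class sizes $k_1,\ldots,k_m$. Then $\prod_ik_i^{k_i}$ maps satisfy (a), and $k_1!\cdots k_q!\,n^{k_m}$ maps satisfy (b). Let $Z,Z_1,\ldots,Z_q$ be independent exponential variables of mean one, so that $\mathbf E[Z^k]=k!$. Summing over $y$, we obtain

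$$n^nD_n=\sum_y\prod_{i=1}^mk_i^{k_i}=\sum_yk_1!\cdots k_q!\,n^{k_m}=\mathbf E\big[(Z_1+\cdots+Z_q+n)^n\big], \tag{13}$$

where the last equality follows by expanding the power.

The function $h(x)=x-n\log(1+x/n)$ is an increasing bijection of $[0,\infty)$. Put $X=h^{-1}(Z)$, so that $\Pr(X>x)=e^{-h(x)}=(1+x/n)^ne^{-x}$. Since $Z_1+\cdots+Z_q$ has density $x^{q-1}e^{-x}/(q-1)!$, equation (13) becomes

$$D_n=\frac1{q!}\int_0^\infty qx^{q-1}\Pr(X>x)\,dx=\frac{\mathbf E[X^q]}{\mathbf E[Z^q]}. \tag{14}$$

That is, $D_n^{1/q}=\|X\|_q/\|Z\|_q$, where $\|V\|_q=(\mathbf E|V|^q)^{1/q}$.

For $s\ge0$, the inequalities $\log(1+s)\ge s-s^2/2$ and $1+s+s^2/2\le e^s$ say that

$$h(ns)\le ns^2/2\le h(ns+ns^2/2).$$

Choosing $s$ with $ns^2/2=Z$ and applying $h^{-1}$ gives

$$\sqrt{2nZ}\le X\le\sqrt{2nZ}+Z. \tag{15}$$

Take $L^q$ norms, use the triangle inequality on the right, and divide by $\|Z\|_q$. This proves the lemma, because

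$$\left(\frac{\|\sqrt{2Z}\|_q}{\|Z\|_q}\right)^q=\frac{2^{q/2}\,\Gamma(q/2+1)}{q!}=c^q$$

by the duplication formula $\sqrt\pi\,q!=2^q\,\Gamma(\frac{q+1}2)\Gamma(\frac q2+1)$. ■

For binary labels, even the norms are unnecessary. Equation (14) reads $D_n=\mathbf E[X]$, and taking expectations in (15) gives $\sqrt{\pi n/2}\le D_n\le\sqrt{\pi n/2}+1$.

### B. Proof of Proposition 1

This refinement is not needed for Theorems 1–3. Here $q=1$ and $c=\sqrt{\pi/2}$.

The function $\log(1+s+s^2/3)-s+s^2/6$ vanishes at $0$ and has derivative $s^3/(9+9s+3s^2)$, so it is nonnegative for $s\ge0$. Equivalently, $h(ns+ns^2/3)\le ns^2/2$. For $n\ge1$, it follows that

$$X\ge\sqrt{2nZ}+\tfrac23Z,\qquad\text{and hence}\qquad D_n\ge c\sqrt n+\tfrac23. \tag{16}$$

Arguing as for (11), and using $c+\frac23<e$ when $n=0$, we get

$$\log D_n\ge\log\left(c\sqrt{n+1}+\tfrac23\right)-\frac1{n+1}\qquad(n\ge0).$$

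The function $u\mapsto\log(c/\sqrt u+\frac23)$ is convex and decreasing. Apply Jensen's inequality to it at $u=1/(N+1)$. Under the condition in (12), this yields

$$\Delta(N)\ge\log\left(1+\frac2{3c\sqrt\mu}\right)-\frac1\mu\ge\frac1{2\sqrt\mu+1}-\frac1\mu,$$

where we used $\log(1+t)\ge t/(1+t)$ and $3c<4$. For $\mu\ge25$, the right side is at least $(\frac5{11}-\frac15)/\sqrt\mu>1/(4\sqrt\mu)$. Applying this to the binomial $T_j$ and to the balanced $T_J$ of Section IV-A proves both claims. ■

## V. Conclusion and Further Extensions

The average and worst case regrets of the degree model, and the resulting lower bound for logistic regression, all follow from the count (13) and the pointwise bound (15). One argument covers every alphabet size, and for binary labels a small refinement determines the order of the remainder. Lemma 1 applies equally to any model whose rounds split into blocks with independently chosen label distributions. We have not treated the Bayesian and monotone variants in [15, Theorems 3 and 4], on which the lower bound does not depend.
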